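# A Short Proof of the $L^p$ Risk Bounds for Density Estimation under Severely Ill-Posed Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the theorems of Li and Liu (2013) on estimating a density $f$ from $n$ independent observations with density $f*\varphi$, where $\widehat\varphi$ decays like $e^{-c|t|^\alpha}$. Over a Besov ball $B^s_{r,q}(L)$, their upper and lower bounds for $E\|f_n-f\|_p^p$ ($1\le p<\infty$) have order $(\ln n)^{-s'p/\alpha}$, where $s'=s-(1/r-1/p)_+$. We give short, elementary proofs of both. The upper bound concerns their linear wavelet estimator and assumes $s'>0$, a moment condition, and, for $r>p$, a support of bounded measure. The lower bound assumes that $\widehat\varphi'$ also decays, and that $L>1$ if $r=1$. It follows from one explicit pair of densities and does not need the original restriction $s\ge1/r$.

## 1. Introduction and Preliminary

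In density deconvolution one observes independent copies $Y_1,\dots,Y_n$ of $Y=X+\epsilon$. The aim is to recover the density $f$ of $X$, when the noise $\epsilon$ is independent of $X$ and has a known density $\varphi$.

Wavelet estimators for this model were analysed under $L^2$ risk by Pensky and Vidakovic [1] and by Fan and Koo [2], and under $L^\infty$ risk by Lounici and Nickl [3]. In 2013, Li and Liu [4] treated $L^p$ risk over $B^s_{r,q}$ for severely ill-posed noise. Their main result consists of an upper bound [4, Theorem 3] and a lower bound [4, Theorem 9]. Most of their work goes into the latter. It uses two families of wavelet perturbations of a Cauchy density, a positivity lemma, a weighted estimate for the Kullback divergence, and the lemmas of Varshamov–Gilbert and Fano.

We replace all of this by the two mixtures
$$f_\pm(x)=(1-a)f_0(x)+a\,\lambda h(\lambda x)\,(1\pm\cos 2Tx),$$
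where $h$ is a density with compactly supported Fourier transform. They are nonnegative by their form, and the choices $\lambda=1$ and $\lambda=T$ cover $r\ge p$ and $r<p$. We compare $f_+*\varphi$ and $f_-*\varphi$ in $L^1$. No density then appears in a denominator, so $f_0$ needs no tail property. For the upper bound we keep the decomposition of [4], but dispense with Rosenthal's inequality, the $L^p$ stability of wavelet bases, and the wavelet characterization and embeddings of Besov spaces.

The ingredients have precedents. The two-point method is Le Cam's [5]. Lower bounds for deconvolution go back to work such as [6, 7], and Butucea and Tsybakov [8] use two hypotheses and the $\chi^2$ divergence for $L^2$ risk over classes of very smooth densities. Total variation arguments occur in [9, 10], for noise that is partly or wholly unknown. The construction closest to ours is that of Hall and Meister [11], who perturb by cosines multiplied by the Fejér density and include that density in the reference mixture. See also [12, Theorem 2.14] for the $L^2$ lower bound over Sobolev classes. The simplification here comes from giving the envelope and its oscillation the same scale $\lambda$ and the same weight $a$, and combining this with the $L^1$ comparison.

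We write $\widehat g(t)=\int g(x)e^{-itx}dx$ and $g_{jk}(x)=2^{j/2}g(2^jx-k)$. Let $\phi$ and $\psi$ be the Meyer scaling function and wavelet. Only their basic properties [13] are used. They are real Schwartz functions with
$$\operatorname{supp}\widehat\phi\subseteq\{|t|\le 4\pi/3\},\qquad \operatorname{supp}\widehat\psi\subseteq\{2\pi/3\le|t|\le 8\pi/3\},$$
and $\int\phi=\int\phi^2=\sum_k\phi(x-k)=1$. Moreover, the operators
$$P_jg=\sum_k\langle g,\phi_{jk}\rangle\phi_{jk},\qquad Q_jg=\sum_k\langle g,\psi_{jk}\rangle\psi_{jk}$$
satisfy $P_{j+1}-P_j=Q_j$ on $L^2(\mathbb R)$.

Let $q,r\in[1,\infty]$ and $s=m+\gamma$, with an integer $m\ge0$ and $0<\gamma\le1$. Put $\Delta_vg=g(\cdot+v)-g$ and $\omega^2_r(g,t)=\sup_{|v|\le t}\|\Delta_v^2g\|_r$. As in [4], the Besov norm is
$$\|f\|_{srq}=\|f\|_r+\|f^{(m)}\|_r+\big\|t^{-\gamma}\omega_r^2(f^{(m)},t)\big\|_q^*. \tag{1}$$
Here $\|\cdot\|_q^*$ is the norm of $L^q((0,\infty),dt/t)$, and the middle term is omitted when $m=0$. The set of probability densities with $\|f\|_{srq}\le L$ is denoted by $B^s_{r,q}(L)$. Those whose support has measure at most $M$ form $B^s_{r,q}(L,M)$. Throughout, $n\ge2$ and
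$$s'=s-(1/r-1/p)_+ .$$
The notation $U\lesssim V$ means $U\le CV$ with $C$ depending only on fixed parameters and fixed functions, never on $n$ or on the unknown $f$. We write $U\sim V$ if also $V\lesssim U$.

The next two lemmas are classical in wavelet approximation (compare [14]). We prove them directly from (1).

**Lemma 1.** *Let $\xi,\zeta$ be Schwartz functions and $\rho_l(x)=2^l(1+2^l|x|)^{-2}$. Then, for all $l\in\mathbb Z$ and $x,y\in\mathbb R$,*
$$\sum_k|\xi_{lk}(x)\zeta_{lk}(y)|\lesssim\rho_l(x-y).$$

*Proof.* By scaling, take $l=0$. Since $1+|x-y|\le(1+|x-k|)(1+|y-k|)$, the $k$th term is $\lesssim(1+|x-y|)^{-2}(1+|x-k|)^{-2}$. Now sum over $k$. □

**Lemma 2.** *Let $1\le p<\infty$ and $s'>0$. Suppose that $f\in B^s_{r,q}(L)$, and that $f\in B^s_{r,q}(L,M)$ if $r>p$. Then $\|P_jf-f\|_p\lesssim2^{-js'}$ for all $j\in\mathbb Z$.*

*Proof.* The function $(-it)^m(e^{-it/2}-1)^2$ has no zero on $\operatorname{supp}\widehat\psi$. Dividing $\widehat\psi$ by it gives a real Schwartz function $\zeta$ with $\psi=(-1)^m\Delta^2_{-1/2}\zeta^{(m)}$. Moving the derivatives and differences onto $f$, we obtain
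$$\langle f,\psi_{lk}\rangle=2^{-lm}\langle d_l,\zeta_{lk}\rangle,\qquad d_l:=\Delta^2_{2^{-l-1}}f^{(m)}.$$

The modulus $\omega^2_r$ is nondecreasing. Restricting the last norm in (1) to $[t,2t]$ therefore shows that $\omega_r^2(f^{(m)},t)\lesssim t^\gamma$. Hence $\|d_l\|_\nu\lesssim2^{-l\gamma}$ for $\nu=\min\{r,p\}$. When $r>p$ this uses Hölder's inequality, as $d_l$ vanishes outside a set of measure at most $3M$. Lemma 1 and Young's inequality now give
$$\|Q_lf\|_p\lesssim2^{-lm}\big\|\rho_l*|d_l|\big\|_p\lesssim2^{-lm}\,2^{l(1/\nu-1/p)}\|d_l\|_\nu\lesssim2^{-ls'}. \tag{2}$$

By Lemma 1, $P_l$ and $Q_l$ are bounded on $L^1$, so $P_{l+1}f-P_lf=Q_lf$. The kernel $\sum_k\phi_{lk}(x)\phi_{lk}(y)$ has integral $1$ in $y$, so Lemma 1 also gives
$$\|P_lf-f\|_1\lesssim\int\rho_0(z)\,\|f(\cdot-2^{-l}z)-f\|_1\,dz\longrightarrow0\qquad(l\to\infty).$$
Thus $f-P_jf=\sum_{l\ge j}Q_lf$, and summing (2) proves the lemma. □

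Finally, we recall the conditions of [4] on the noise. With $\alpha,c>0$ and $\beta\in\mathbb R$, they require, for almost every $t$,

- (C1) $|\widehat\varphi(t)|\lesssim(1+t^2)^{-\beta/2}e^{-c|t|^\alpha}$;
- (C2) $|\widehat\varphi'(t)|\lesssim(1+t^2)^{-\beta/2}e^{-c|t|^\alpha}$;
- (C3) $|\widehat\varphi(t)|\gtrsim(1+t^2)^{-\beta/2}e^{-c|t|^\alpha}$.

In (C2), $\widehat\varphi$ is understood to be locally absolutely continuous, which is how the condition is used in the proof of [4, Lemma 6].

Section 2 proves the upper bound from (C3). Section 3 proves the lower bound from (C1) and (C2), without Lemmas 1 and 2. Section 4 records what else the argument gives.

## 2. Upper Bound

The estimator of [4], which follows [1], is
$$f_n^L=\sum_{|k|\le K_n}\widehat\alpha_{jk}\phi_{jk},\qquad \widehat\alpha_{jk}=\frac1n\sum_{i=1}^n(\mathbf K_j\phi)_{jk}(Y_i),\qquad (\mathbf K_j\phi)(y)=\frac1{2\pi}\int e^{ity}\frac{\widehat\phi(t)}{\widehat\varphi(-2^jt)}\,dt.$$
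For a fixed $\theta\in(0,1)$, the integers $K_n$ and $j$ satisfy
$$K_n\sim e^{(\ln n)^\theta},\qquad \frac3{8\pi}\Big(\frac{\ln n}{4c}\Big)^{1/\alpha}<2^j\le\frac3{4\pi}\Big(\frac{\ln n}{4c}\Big)^{1/\alpha}. \tag{3}$$
Thus $K_n$ grows faster than every power of $\ln n$ and more slowly than every positive power of $n$. This leaves enough room to handle everything except $P_jf-f$ by the triangle inequality.

**Theorem 3.** *Assume (C3). Let $1\le p<\infty$, $q,r,\mu\in[1,\infty]$, $s'>0$ and $A,L,M>0$. Let $\mathcal F$ consist of the densities with $\|x^2f\|_\mu\le A$ that belong to $B^s_{r,q}(L)$ if $r\le p$, and to $B^s_{r,q}(L,M)$ if $r>p$. Then, with the choices (3),*
$$\sup_{f\in\mathcal F}E\|f_n^L-f\|_p^p\lesssim(\ln n)^{-s'p/\alpha}. \tag{4}$$

*Proof.* Put $\alpha_{jk}=\langle f,\phi_{jk}\rangle=E\phi_{jk}(X)$. Since $2^j\gtrsim1$, we have $\|\phi_{jk}\|_p\lesssim2^{j/2}$. By the triangle inequality,
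$$\big(E\|f_n^L-f\|_p^p\big)^{1/p}\lesssim 2^{j/2}\sum_{|k|\le K_n}\big(E|\widehat\alpha_{jk}-\alpha_{jk}|^p\big)^{1/p}+2^{j/2}\sum_{|k|>K_n}|\alpha_{jk}|+\|P_jf-f\|_p. \tag{5}$$

Consider the first sum. As $Ee^{it2^j\epsilon}=\widehat\varphi(-2^jt)$, independence and Fourier inversion give $E\widehat\alpha_{jk}=\alpha_{jk}$. On $\operatorname{supp}\widehat\phi$ we have $e^{c|2^jt|^\alpha}\le n^{1/4}$ by (3), so (C3) yields $\|\mathbf K_j\phi\|_\infty\lesssim n^{1/3}$. Hence $\widehat\alpha_{jk}-\alpha_{jk}$ is the average of $n$ independent centred variables $Z_i$ with $|Z_i|\le B\lesssim2^{j/2}n^{1/3}$.

Fix an integer $N\ge p/2$ and expand $E(\sum_iZ_i)^{2N}$. A term vanishes if some index occurs exactly once. Each remaining term involves at most $N$ distinct indices, so there are at most $N^{2N}n^N$ of them. Therefore
$$\big(E|\widehat\alpha_{jk}-\alpha_{jk}|^p\big)^{1/p}\le NBn^{-1/2}\lesssim2^{j/2}n^{-1/6}. \tag{6}$$

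For the second sum, Hölder's inequality with $1/\mu+1/\mu'=1$ gives
$$E|X|^{1/2}\le1+A\,\big\||x|^{-3/2}\mathbf 1_{\{|x|>1\}}\big\|_{\mu'}\le1+4A.$$
Since $|k|\le(1+|z|)(1+|z-k|)$, we have $\sum_k|k|^{1/2}|\phi(z-k)|\lesssim(1+|z|)^{1/2}$. Taking $z=2^jX$ and then expectations, we find
$$\sum_{|k|>K_n}|\alpha_{jk}|\le K_n^{-1/2}\sum_k|k|^{1/2}|\alpha_{jk}|\lesssim2^jK_n^{-1/2}. \tag{7}$$

By (6), (7) and Lemma 2, the right side of (5) is
$$\lesssim2^jK_nn^{-1/6}+2^{3j/2}K_n^{-1/2}+2^{-js'}.$$
By (3), the first two terms decay faster than every power of $\ln n$, and the last is $\sim(\ln n)^{-s'/\alpha}$. □

*Remark 4.* This is [4, Theorem 3], with the same estimator and tuning. The condition $s'>0$ is implicit there, since the proof passes through $B^{s'}_{p,q}$. Nothing is lost by stating it, because for $s'\le0$ the bound (4) holds exactly when $\mathcal F$ is bounded in $L^p$. In that case (5)–(7) and the estimate $\|P_jf\|_p\lesssim\|f\|_p$ from Lemma 1 show that the risk is bounded, which gives (4). Otherwise the left side of (4) is infinite, since $\|f_n^L\|_p$ is bounded for each fixed $n$.

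## 3. Lower Bound

Fix a Schwartz probability density $h$ with $\operatorname{supp}\widehat h\subseteq[-1,1]$, for instance $h(x)=\phi(x/9)^2/9$. Write $h_\lambda(x)=\lambda h(\lambda x)$. One lemma contains all the estimates we need.

**Lemma 5.** *Let $s>0$ and $p,q,r\in[1,\infty]$. For $1\le\lambda\le T$, put $u(x)=h_\lambda(x)\cos2Tx$. Then, with constants independent of $\lambda$ and $T$:*

(i) *$h_\lambda+u$ and $h_\lambda-u$ are probability densities;*

(ii) *$\|h_\lambda\pm u\|_{srq}\le C_1T^s\lambda^{1-1/r}$;*

(iii) *$\|u\|_p\gtrsim\lambda^{1-1/p}$;*

(iv) *under (C1) and (C2), $\|u*\varphi\|_1\lesssim e^{-cT^\alpha/2}$.*

*Proof.* We have
$$\widehat u(t)=\frac12\,\widehat h\Big(\frac{t-2T}\lambda\Big)+\frac12\,\widehat h\Big(\frac{t+2T}\lambda\Big).$$
So $\widehat u$ vanishes on $[-T,T]$, and $\widehat u$ and $\widehat u'$ are bounded uniformly in $\lambda$ and $T$.

(i) This follows from $|u|\le h_\lambda$ and $\int u=\widehat u(0)=0$.

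(ii) Let $b=h_\lambda\pm u$. Since $\lambda\le T$, Leibniz's rule gives $\|b^{(k)}\|_r\lesssim T^k\lambda^{1-1/r}$ for $0\le k\le m+2$. Hence
$$\omega_r^2(b^{(m)},t)\le\min\big\{4\|b^{(m)}\|_r,\ t^2\|b^{(m+2)}\|_r\big\}\lesssim T^m\lambda^{1-1/r}\min\{1,(Tt)^2\}.$$
By scaling, $\|t^{-\gamma}\min\{1,(Tt)^2\}\|_q^*=CT^\gamma$, where $C<\infty$ because $0<\gamma<2$. Insert these bounds in (1).

(iii) With $\tau=2T/\lambda\ge2$, we have $\|u\|_p=\lambda^{1-1/p}\|h\cos(\tau\,\cdot)\|_p$. The Fourier transform of $h^2$ is supported in $[-2,2]$, so it vanishes at $\pm2\tau$. By Hölder's inequality with $1/p+1/p'=1$,
$$\|h\cos(\tau\,\cdot)\|_p\,\|h\|_{p'}\ge\int h(x)^2\cos^2(\tau x)\,dx=\tfrac12\|h\|_2^2.$$

(iv) Let $w=u*\varphi$. Then $\widehat w=\widehat u\,\widehat\varphi$ is absolutely continuous and compactly supported, with bounded derivative. We use the classical Carlson–Beurling argument, that is, Cauchy–Schwarz followed by Plancherel:
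$$\|w\|_1^2\le\pi\int(1+y^2)w(y)^2dy=\frac12\int\big(|\widehat w|^2+|\widehat w'|^2\big)\,dt\lesssim\int_{|t|\ge T}(1+t^2)^{-\beta}e^{-2c|t|^\alpha}dt\lesssim e^{-cT^\alpha}.\qquad\square$$

**Theorem 6.** *Assume (C1) and (C2). Let $s>0$, $1\le p<\infty$, $q,r\in[1,\infty]$ and $L>0$, with $L>1$ if $r=1$. There is $C>0$ such that, for every $n\ge2$ and every estimator $f_n$ based on $Y_1,\dots,Y_n$,*
$$\sup_{f\in B^s_{r,q}(L)}E\|f_n-f\|_p^p\ge C(\ln n)^{-s'p/\alpha}. \tag{8}$$

*Proof.* Scaling in (1) gives $\|h_\eta\|_{srq}=\eta^{1-1/r}(\|h\|_r+o(1))$ as $\eta\to0$. This tends to $0$ if $r>1$ and to $1$ if $r=1$. We may therefore fix a density $f_0$ with $\|f_0\|_{srq}<L$, and then $\delta\in(0,1]$ with $\|f_0\|_{srq}+C_1\delta\le L$.

Let $T=D(\ln n)^{1/\alpha}$, and take $\lambda=T$ if $r<p$ and $\lambda=1$ otherwise. By Lemma 5(iv), the constant $D$ can be chosen so large that $T\ge1$ and $\|u*\varphi\|_1\le1/(2n)$ for all $n\ge2$. Define
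$$f_\pm=(1-a)f_0+a(h_\lambda\pm u),\qquad a=\delta\,T^{-s}\lambda^{1/r-1}\in(0,1].$$
Parts (i) and (ii) show that $f_\pm\in B^s_{r,q}(L)$, and part (iii) gives
$$\|f_+-f_-\|_p=2a\|u\|_p\gtrsim T^{-s}\lambda^{1/r-1/p}=T^{-s'}. \tag{9}$$

Under $f_\pm$, the sample has density $G_\pm(y)=\prod_{i=1}^ng_\pm(y_i)$, where $g_\pm=f_\pm*\varphi$. Since $\min\{G_+,G_-\}\ge\prod_i\min\{g_+(y_i),g_-(y_i)\}$,
$$\int_{\mathbb R^n}\min\{G_+,G_-\}\ge\Big(1-\tfrac12\|g_+-g_-\|_1\Big)^n=\big(1-a\|u*\varphi\|_1\big)^n\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12 .$$
For every value of the sample, $\|f_n-f_+\|_p+\|f_n-f_-\|_p\ge\|f_+-f_-\|_p$. Integrating this against $\min\{G_+,G_-\}$ and using (9), we obtain
$$E_{f_+}\|f_n-f_+\|_p+E_{f_-}\|f_n-f_-\|_p\ge\tfrac12\|f_+-f_-\|_p\gtrsim(\ln n)^{-s'/\alpha}. \tag{10}$$
Jensen's inequality, applied to the larger of the two expectations, gives (8). □

*Remark 7.* Theorem 6 contains [4, Theorem 9], which assumes in addition that $s\ge1/r$. There, this assumption keeps a narrow wavelet below a fixed reference density. It is unnecessary here because $au$ comes with its own envelope $ah_\lambda$. The condition $L>1$ for $r=1$ is also a standing assumption in [4], and without it the ball is empty.

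## 4. Concluding Remarks

Theorem 3 concerns the subclass $\mathcal F$, while Theorem 6 concerns the whole ball, exactly as in [4]. For $r\le p$ our construction also works inside $\mathcal F$, provided some density $f_0$ satisfies $\|f_0\|_{srq}<L$ and $\|x^2f_0\|_\mu<A$. Indeed, $\|x^2(h_\lambda\pm u)\|_\mu\le2\|x^2h\|_\mu$, so this $f_0$ and a smaller $\delta$ give $f_\pm\in\mathcal F$. Under this proviso, (C1)–(C3) and $s'>0$, the estimator $f_n^L$ attains the minimax rate on $\mathcal F$ itself. For $r>p$, neither [4] nor this note proves a lower bound on $B^s_{r,q}(L,M)$. Restrictions on the support can change deconvolution rates; see [15].

The derivation of (10) is valid for $p=\infty$. Under the other assumptions of Theorem 6, it gives the lower bound $(\ln n)^{-(s-1/r)/\alpha}$ for the maximal $L^\infty$ risk, as noted in [4, (57)].

Finally, (C2) may be replaced in Theorem 6 by the condition $E|\epsilon|^\kappa<\infty$ for some $\kappa>0$. For $w=u*\varphi$, condition (C1) gives $\|w\|_\infty\le\|\widehat w\|_1\lesssim e^{-cT^\alpha/2}$. Also $|w|\le h_\lambda*\varphi$, and the absolute moment of order $\kappa$ of this density is bounded uniformly in $\lambda\ge1$. Splitting the integral at $|y|=R$ yields
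$$\|w\|_1\lesssim Re^{-cT^\alpha/2}+R^{-\kappa}.$$
The choice $R=e^{cT^\alpha/4}$ gives Lemma 5(iv) with another positive constant in the exponent, which is all that the proof of Theorem 6 requires.
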